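# HÖLDER EXPONENTS FOR COPOSITIVE AND PSEUDOMONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. López, López and Ramírez gave two parallel conditions, for copositive and for pseudomonotone data, under which the solutions of a semidefinite linear complementarity problem stay bounded when the data vary within the class. We ask how fast the perturbed solutions approach the original ones under these conditions. For matrices of order $n$, the worst Hölder exponent is $2^{-\Theta(n^2)}$ in the copositive case, whereas it is $2^{-\Theta(n)}$ in the pseudomonotone case. The first behavior already occurs for a uniquely solvable problem whose transformation is strictly copositive and differs from a monotone one by a term of rank one. It also occurs for self-adjoint strictly copositive transformations. Moreover, for García's transformations, $2^{-\Theta(n^2)}$ is the worst exponent with which normalized solutions of the truncated problems approach the kernel. The constants hidden in $\Theta$ are bounded explicitly but not determined.

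Key words: Semidefinite linear complementarity problems, copositivity, Hölder stability, asymptotic analysis.

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and let $S^n_+$ be its positive semidefinite cone. The data of a *semidefinite linear complementarity problem* are a linear transformation $L$ of $S^n$ and a matrix $Q\in S^n$. Its solutions are the matrices $X$ with

$$X\in S^n_+,\qquad Y=L(X)+Q\in S^n_+,\qquad \langle X,Y\rangle=0. \tag{SDLCP}$$

We write $\mathcal S(L,Q)$ for the solution set and call $\mathcal S(L,0)$ the kernel.

López, López and Ramírez [9] give two conditions under which solutions stay bounded near given data $(\bar L,\bar Q)$. For copositive perturbations, their Theorem 5.14 assumes

$$\langle \bar Q,V\rangle>0\quad\text{for all } V\in\mathcal S(\bar L,0)\setminus\{0\}. \tag{1.1}$$

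For pseudomonotone perturbations, their Theorem 5.15 assumes

$$V\in S^n_+,\quad -\bar L^\top(V)\in S^n_+,\quad \langle\bar Q,V\rangle\le0\quad\Longrightarrow\quad V=0. \tag{1.2}$$

Neither theorem says how far the solutions move. Let $\mathbb B$ be the closed unit ball and put $\Delta=\|L-\bar L\|+\|Q-\bar Q\|$. We ask for which $\alpha$ the two theorems can be completed by an estimate

$$\mathcal S(L,Q)\subseteq\mathcal S(\bar L,\bar Q)+c\,\Delta^{\alpha}\,\mathbb B\qquad\text{for small }\Delta, \tag{1.3}$$

and whether the answer is the same for both.

Over the nonnegative orthant, $\alpha=1$ works in both cases by Robinson's theorem [12]; see [3, Chapter 7]. Over $S^n_+$ it works for strictly monotone $\bar L$ [9, Theorem 5.19], but monotonicity alone does not give Lipschitz behavior [1]. For convex semidefinite systems the basic estimate is the following.

**Theorem 1.1** (Sturm [14]; see also [10]). *Let $\nu\ge2$, let $\mathcal V\subseteq S^\nu$ be an affine space meeting $S^\nu_+$, and let $r>0$. There is $c>0$ such that*
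$$\operatorname{dist}(X,\mathcal V\cap S^\nu_+)\le c\operatorname{dist}(X,\mathcal V)^{2^{1-\nu}}\qquad\text{for all }X\in S^\nu_+\cap r\mathbb B .$$

Sturm's exponent is sharp, and reflects a chain of squarings of length about $\nu$. We show that copositive problems of order $n$ support chains of length about $n^2/16$. Consequently, over solvable data, the best exponent that works in (1.3) lies

- between $9^{-n^2}$ and $2^{-\lfloor (n-2)/4\rfloor^2}$ for copositive data satisfying (1.1), when $n\ge6$;
- between $4^{-n}$ and $2^{1-n}$ for pseudomonotone data satisfying (1.2), when $n\ge2$.

The change is abrupt. In our copositive example, $L+L^\top$ has just one negative eigenvalue.

The main contribution is the obstruction $2^{-\lfloor (n-2)/4\rfloor^2}$. The earlier obstructions known to us, such as Sturm's example, are exponential in $n$ only. The matching guarantee is an application of an effective Łojasiewicz inequality [7], a tool used for polynomial complementarity problems by Li, Mordukhovich and Pham [8]. The pseudomonotone estimate, given for comparison, is a reduction to Theorem 1.1.

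Repeated squaring is a classical device, familiar from the examples of Khachiyan (see [11]) and Sturm. Our way of placing quadratically many squarings in one matrix product is in the spirit of Strassen's degeneration of matrix multiplication to independent scalar products [13].

Section 2 collects the preliminaries. Section 3 analyzes a monotone problem that depends on a small parameter. Section 4 turns it into two strictly copositive transformations. Section 5 contains the main results, first on stability and then on the approximation scheme of [9].

## 2. PRELIMINARIES

**2.1. Notation and block-diagonal problems.** Matrices carry the Frobenius norm, and transformations carry the induced norm. The positive definite cone is $S^n_{++}$. A transformation $L$ is:

- *monotone* if $\langle L(X),X\rangle\ge0$ on $S^n$;
- *copositive* if this inequality holds on $S^n_+$, and *strictly copositive* if it is strict on $S^n_+\setminus\{0\}$;
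- *$Q$-pseudomonotone* if, for $X,X'\in S^n_+$, the inequality $\langle L(X)+Q,X'-X\rangle\ge0$ implies $\langle L(X')+Q,X'-X\rangle\ge0$;
- in *García's class* $\mathbf G(D)$, for $D\in S^n_{++}$, if $\mathcal S(L,\tau D)=\{0\}$ for all $\tau>0$.

A copositive transformation lies in every $\mathbf G(D)$. A strictly copositive one has kernel $\{0\}$, so it satisfies (1.1) with every $\bar Q$.

For $n\ge n_1+\dots+n_j$, identify $\mathcal D=S^{n_1}\times\dots\times S^{n_j}$ with the matrices $\operatorname{Diag}(Z_1,\dots,Z_j,0)\in S^n$. Let $\Pi$ be the orthogonal projection onto $\mathcal D$. Extend a linear map $L:\mathcal D\to\mathcal D$ to $S^n$ by
$$\tilde L(Z)=L(\Pi Z)+Z-\Pi Z .$$

**Lemma 2.1.** *For $Q\in\mathcal D$, the set $\mathcal S(\tilde L,Q)$ is the solution set of the complementarity problem with data $(L,Q)$ over the cone $\mathcal D\cap S^n_+$. The extension preserves self-adjointness, monotonicity, copositivity, strict copositivity and the number of negative eigenvalues of $L+L^\top$.*

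*Proof.* If $Z$ is a solution and $W=\tilde L(Z)+Q$, then $\Pi Z,\Pi W\in S^n_+$ and
$$0=\langle Z,W\rangle=\langle\Pi Z,\Pi W\rangle+\|Z-\Pi Z\|^2 .$$
Thus $Z\in\mathcal D$, and $Z$ solves the block problem. The converse is immediate. The other assertions hold because $\tilde L$ is the orthogonal direct sum of $L$ and an identity, and $\Pi(S^n_+)\subseteq S^n_+$. $\square$

We shall write $L$ for $\tilde L$.

**2.2. Hölder stability.**

**Definition 2.2.** *Let $\mathcal S(\bar L,\bar Q)\ne\emptyset$ and $0<\alpha\le1$. The pair $(\bar L,\bar Q)$ is $\alpha$-stable if for each $r>0$ there are $c,\varepsilon>0$ such that*
$$\mathcal S(L,Q)\cap r\mathbb B\subseteq\mathcal S(\bar L,\bar Q)+c\,\Delta^\alpha\mathbb B\qquad\text{whenever }\Delta<\varepsilon .$$

The boundedness results of [9] allow the ball $r\mathbb B$ to be removed.

**Proposition 2.3** ([9, Theorems 5.14 and 5.15]). *Under (1.1) there are $r,\varepsilon>0$ such that $\mathcal S(L,Q)\subseteq r\mathbb B$ whenever $\Delta<\varepsilon$ and $L$ is copositive. Under (1.2) the same holds with "$Q$-pseudomonotone" in place of "copositive".*

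**Lemma 2.4.** *Let $\mathcal S(\bar L,\bar Q)\ne\emptyset$. Suppose that, whenever $P^k\to0$ and $X^k\in\mathcal S(\bar L,\bar Q+P^k)$ is a convergent sequence, one has*
$$\operatorname{dist}(X^k,\mathcal S(\bar L,\bar Q))=O(\|P^k\|^\alpha)$$
*along a subsequence. Then $(\bar L,\bar Q)$ is $\alpha$-stable.*

*Proof.* Otherwise there are $r>0$, data $(L^k,Q^k)$ with $\Delta_k\to0$, and $X^k\in\mathcal S(L^k,Q^k)\cap r\mathbb B$ at distance greater than $k\Delta_k^\alpha$ from $\mathcal S(\bar L,\bar Q)$. Put $P^k=Q^k-\bar Q+(L^k-\bar L)(X^k)$. Then $X^k\in\mathcal S(\bar L,\bar Q+P^k)$ and $\|P^k\|\le(1+r)\Delta_k$. A convergent subsequence contradicts the hypothesis. $\square$

We need the effective Łojasiewicz inequality only in degree two.

**Theorem 2.5** (Kurdyka–Spodzieja [7]). *Let $G$ be a polynomial map of degree at most two on $\mathbb R^\nu$, with $G(\bar z)=0$. There is $c>0$ such that, for $z$ near $\bar z$,*
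$$\operatorname{dist}(z,G^{-1}(0))\le c\,\|G(z)\|^{1/(2\cdot9^{\nu-1})}.$$

## 3. ASYMPTOTIC ANALYSIS OF A PARAMETRIC PROBLEM

Throughout Sections 3 and 4, $p\ge1$ is an integer and $m=p^2$. We denote by $\omega(X)$ the last diagonal entry of a square matrix $X$.

**3.1. A chain of squarings.** Index the rows of a $p\times3p$ matrix by $1,\dots,p$ and its columns by $1-p,\dots,2p$. Each $k\in\{1,\dots,m\}$ has a unique form
$$k=(d-1)p+i,\qquad 1\le d,i\le p .$$
Let $A_k$ have ones in positions $(i,i-d)$ and $(i,i+d)$, and zeros elsewhere. These matrices have disjoint supports. For $x\in\mathbb R^m$, and for $C\in S^{3p}$ indexed like the columns, put
$$A(x)=\sum_{k=1}^m x_kA_k,\qquad \ell_k(C)=C_{i-d,\,i+d}.$$

**Lemma 3.1.** *The following hold:*

(a): *$\ell_k(A(x)^\top A(x))=x_k^2+\rho_k(x)$, where $\rho_k$ is a sum of at most $p-1$ monomials $x_ax_b$, each with $b>k$;*

(b): *$\omega(A(x)^\top A(x))=x_m^2$.*

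*Proof.* (a): The entry in question is $\sum_{i'}A(x)_{i',i-d}\,A(x)_{i',i+d}$. The row $i'=i$ contributes $x_k^2$. If $i'\ne i$, one of the columns $i\pm d$ lies at distance $d'=d+|i-i'|>d$ from $i'$. The corresponding factor is zero if $d'>p$. Otherwise it is $x_b$ with $b=(d'-1)p+i'>dp\ge k$.

(b): The column $2p$ meets only the support of $A_m$, and does so once. $\square$

Consider the system

$$x_1=u,\qquad x_{k+1}=\ell_k\big(A(x)^\top A(x)\big)\quad(1\le k<m). \tag{3.1}$$

Its Jacobian with respect to $x$ at the origin is the identity. Hence it has a smooth solution $x(u)$ for small $u$, with $x(0)=0$.

**Lemma 3.2.** *For $1\le k\le m$, one has $x_k(u)=u^{2^{k-1}}(1+O(u))$ as $u\downarrow0$.*

*Proof.* Put $\mu_k=\max_{j\ge k}|x_j(u)|$. Since $\mu_1=O(u)$, we may assume $p\mu_1<1/2$. For $k\le j<m$, Lemma 3.1(a) gives
$$|x_{j+1}|\le\mu_k^2+p\mu_1\mu_{k+1}.$$
Taking the maximum over $j$ yields $\mu_{k+1}\le2\mu_k^2$. As $2\mu_k<1$, either $\mu_k=0$ or $\mu_{k+1}<\mu_k$. In both cases $\mu_k=|x_k|$. Therefore
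$$|x_{k+1}-x_k^2|=|\rho_k(x)|\le p\mu_1\mu_{k+1}\le2p\mu_1x_k^2 ,$$
and the claim follows by induction on $k$. $\square$

**3.2. A monotone problem that computes the chain.** Define $\mathcal T:S^{3p}\to\mathbb R^{p\times3p}$ and $\mathcal M:S^{3p}\to S^{4p}$ by
$$\mathcal T(C)=\sum_{k=1}^{m-1}\ell_k(C)A_{k+1},\qquad
\mathcal M(C)=\begin{pmatrix}0&\mathcal T(C)\\ \mathcal T(C)^\top&C\end{pmatrix}.$$
In the same block notation, $\mathcal M^\top(X)=X_{22}+2\mathcal T^\top(X_{12})$. Put
$$B=\begin{pmatrix}0&A_1\\A_1^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_p&0\\0&-I_{3p}\end{pmatrix},\qquad F(X,u)=\mathcal M\mathcal M^\top(X)+J+uB .$$

The map $\mathcal T$ depends only on off-diagonal entries. Hence $\mathcal T(I)=0$, and the values of $\mathcal T^\top$ have zero diagonal. With $C=\mathcal M^\top(X)-I$ we obtain

$$F(X,u)=\begin{pmatrix}I&uA_1+\mathcal T(C)\\ (uA_1+\mathcal T(C))^\top&C\end{pmatrix},\qquad \omega(F(X,u))=\omega(X)-1. \tag{3.2}$$

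**Lemma 3.3.** *There is $\delta>0$ such that, for each $u\in[0,\delta]$, the set $\mathcal S(\mathcal M\mathcal M^\top,J+uB)$ consists of one matrix $X(u)$. Moreover:*

(a): *$X(u)$ is continuous in $u$, and $X(0)=\operatorname{Diag}(0,I_{3p})$;*

(b): *$\omega(F(X(u),u))=x_m(u)^2$, and this number is positive for $0<u\le\delta$.*

*Proof.* Let $A=A(x(u))$ and $N=\begin{pmatrix}-A\\ I\end{pmatrix}$. For $R\in S^{3p}$,
$$\mathcal M^\top(NRN^\top)=R-2\mathcal T^\top(AR).$$
As a linear map of $R$, the right-hand side tends to the identity when $u\to0$. Thus, for small $u$, the equation

$$R-2\mathcal T^\top(AR)=I+A^\top A \tag{3.3}$$

has a unique solution $R(u)$. It is continuous in $u$ and positive definite, with $R(0)=I$.

Set $X(u)=NR(u)N^\top$. Then $C=A^\top A$ in (3.2), and (3.1) says that $uA_1+\mathcal T(C)=A$. Hence
$$Y:=F(X(u),u)=\begin{pmatrix}I&A\\A^\top&A^\top A\end{pmatrix}.$$
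This matrix is positive semidefinite, and its null space is the range of $N$. So $X(u)$ is a solution and (a) holds. Lemmas 3.1(b) and 3.2 give (b), after decreasing $\delta$.

Let $X'$ be any solution, and put $Y'=F(X',u)$. Then
$$\|\mathcal M^\top(X'-X(u))\|^2=\langle Y'-Y,X'-X(u)\rangle\le0 ,$$
so $\mathcal M^\top(X')=\mathcal M^\top(X(u))$ and $Y'=Y$. Complementarity forces $X'=NR'N^\top$ for some $R'\in S^{3p}$. This $R'$ satisfies (3.3), and therefore $X'=X(u)$. $\square$

## 4. TWO STRICTLY COPOSITIVE LINEAR TRANSFORMATIONS

By Lemmas 3.2 and 3.3, the monotone problem turns the input $u$ into an output of order $u^{2^m}$. We now make the input a variable and let the output be its complementary variable. A trace term, modeled on the augmented problem of [9, Section 3.2], provides strict copositivity.

**Proposition 4.1.** *For $n\ge4p+2$ there are data $(L,Q)$ on $S^n$ such that:*

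(a): *$L$ is strictly copositive, it is the sum of a monotone transformation and one of rank one, and $L+L^\top$ has exactly one negative eigenvalue;*

(b): *$\mathcal S(L,Q)$ consists of one matrix $\bar Z$;*

(c): *there is a continuous curve $(Z_t,Q_t)$, defined for small $t\ge0$ and starting at $(\bar Z,Q)$, with*
$$Z_t\in\mathcal S(L,Q_t),\qquad v(Z_t)=t,\qquad\|Q_t-Q\|=O(t^{2^m}).$$
*Here $v(Z)$ denotes the diagonal entry of $Z$ in position $4p+1$.*

*Proof.* By Lemma 2.1 we may work with triples $Z=(X,v,s)\in S^{4p}\times\mathbb R\times\mathbb R$. Choose $\eta\in(0,1)$ with $(3p+1)\eta\le\delta$, and define
$$L(Z)=\big(\mathcal M\mathcal M^\top(X)+\eta vB,\ \eta\,\omega(X),\ 0\big)+(\operatorname{tr}Z)I,\qquad Q=(J,-\eta,0)-(3p+1)I .$$
Write $\theta=\operatorname{tr}Z-(3p+1)$. By (3.2), $L(Z)+Q=(Y,y,\theta)$, where

$$Y=F(X,\eta v)+\theta I,\qquad y=\eta\,\omega(Y)+(1-\eta)\theta. \tag{4.1}$$

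(a): We have

$$\langle L(Z),Z\rangle=\|\mathcal M^\top(X)\|^2+(\operatorname{tr}Z)^2+\eta v\big(\langle B,X\rangle+\omega(X)\big). \tag{4.2}$$

The spectral norm of $B$ is $\sqrt2$. For positive semidefinite $Z$, the last term is therefore at least
$$-2\eta v\operatorname{tr}X\ge-\tfrac12(\operatorname{tr}Z)^2 .$$
This proves strict copositivity.

Subtracting the rank-one map $Z\mapsto(0,\eta(\langle B,X\rangle+\omega(X)),0)$ removes the last term of (4.2) and leaves a monotone transformation. The form (4.2) is nonnegative on the hyperplane $v=0$. It is negative at $(-B,1,-1)$, because $\mathcal M^\top(B)=2\mathcal T^\top(A_1)=0$. So it has exactly one negative eigenvalue.

(b): The point $\bar Z=(X(0),0,1)$ has $\theta=y=0$ and is a solution. Let $Z$ be any solution, so that $\theta\ge0$ and $\omega(Y)\ge0$.

Suppose that $v>0$. Then $y=0$, and (4.1) gives $\theta=0$ and $\omega(Y)=0$. From $\theta=0$ we get $v\le3p+1$, so $u=\eta v$ lies in $(0,\delta]$. We also get $X\in\mathcal S(\mathcal M\mathcal M^\top,J+uB)$. Lemma 3.3 now gives $\omega(Y)>0$, a contradiction.

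Thus $v=0$. Since $Z$ and $\bar Z$ are both solutions, (4.2) yields
$$0\ge\langle L(Z-\bar Z),Z-\bar Z\rangle=\|\mathcal M^\top(X-X(0))\|^2+\theta^2 .$$
Hence $\theta=0$. Lemma 3.3 gives $X=X(0)$, and then $s=1$.

(c): Put
$$Z_t=\big(X(\eta t),\ t,\ 3p+1-t-\operatorname{tr}X(\eta t)\big),\qquad Q_t=Q-\big(0,\ \eta\,x_m(\eta t)^2,\ 0\big).$$
For small $t$, the last entry of $Z_t$ is positive. By (4.1) and Lemma 3.3(b),
$$L(Z_t)+Q_t=\big(F(X(\eta t),\eta t),0,0\big).$$
So $Z_t\in\mathcal S(L,Q_t)$. Lemma 3.2 gives the estimate for $Q_t-Q$. $\square$

To obtain a self-adjoint example we use a merit function of the type considered in [4].

**Proposition 4.2.** *For $n\ge8p+4$ there are a self-adjoint strictly copositive $\hat L$ on $S^n$, a matrix $\hat Q$, and a continuous curve $(\zeta_t,\hat Q_t)$ with $\hat Q_0=\hat Q$, such that for small $t\ge0$*
$$\zeta_t\in\mathcal S(\hat L,\hat Q_t),\qquad \operatorname{dist}(\zeta_t,\mathcal S(\hat L,\hat Q))\ge t,\qquad \|\hat Q_t-\hat Q\|=O(t^{2^m}).$$

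*Proof.* Take the objects of Proposition 4.1 in order $4p+2$, and put $W_t=L(Z_t)+Q_t$. On pairs $\zeta=(Z,W)$ define
$$f(Z,W)=\langle Z,W\rangle+\tfrac12\|W-L(Z)-Q\|^2 .$$
Write $\nabla f(\zeta)=\hat L(\zeta)+\hat Q$, and extend $\hat L$ by Lemma 2.1. Then $\hat L$ is self-adjoint and
$$\tfrac12\langle\hat L(\zeta),\zeta\rangle=\langle Z,W\rangle+\tfrac12\|W-L(Z)\|^2 .$$
On the cone this expression is nonnegative. It vanishes only if $W=L(Z)$ and $\langle L(Z),Z\rangle=0$, that is, only at $\zeta=0$. So $\hat L$ is strictly copositive.

Let $\zeta_t=(Z_t,W_t)$ and $\Gamma_t=Q_t-Q$. Direct differentiation gives
$$\nabla f(\zeta_t)=(W_t,Z_t)+(-L^\top(\Gamma_t),\Gamma_t).$$
Hence $\zeta_t\in\mathcal S(\hat L,\hat Q_t)$ for $\hat Q_t=\hat Q-(-L^\top(\Gamma_t),\Gamma_t)$. Since $\|\zeta_t-\zeta_0\|\ge t$, it remains to show that $\zeta_0$ is isolated in $\mathcal S(\hat L,\hat Q)$.

If it is not, the curve selection lemma [2] provides a nonconstant continuous curve $\gamma$ in this semialgebraic set, with $\gamma(0)=\zeta_0$, which is differentiable for positive arguments. For each $t>0$, the nonnegative function $s\mapsto\langle\nabla f(\gamma(t)),\gamma(s)\rangle$ vanishes at $s=t$. Its derivative there is zero, so $(f\circ\gamma)'(t)=0$. Thus $f$ vanishes along $\gamma$. But by Proposition 4.1(b), $\zeta_0$ is the only zero of $f$ on the cone. $\square$

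**Remark 4.3.** The function $f$ has the unique minimizer $\zeta_0$ on the cone, and $f(\zeta_t)=O(t^{2^{m+1}})$. Thus a quadratic function on $S^n_+$ can be flat to order $2^{\Omega(n^2)}$ at its unique minimizer. On a Euclidean ball, the order of growth of a quadratic function away from its minimizers never exceeds four [5].

## 5. MAIN RESULTS

**5.1. Stability results.** We begin with a guarantee that needs no assumption on the transformation.

**Theorem 5.1.** *Every pair $(\bar L,\bar Q)$ on $S^n$ with $\mathcal S(\bar L,\bar Q)\ne\emptyset$ is $9^{-n^2}$-stable.*

*Proof.* Take sequences as in Lemma 2.4, and let $Y^k=\bar L(X^k)+\bar Q+P^k$. Along a subsequence, $X^k$ has constant rank $j$. Since $X^kY^k=0$, we can write
$$X^k=U_1^k(U_1^k)^\top,\qquad Y^k=U_2^k(U_2^k)^\top,\qquad (U_1^k)^\top U_2^k=0,$$
with $U_1^k\in\mathbb R^{n\times j}$ and $U_2^k\in\mathbb R^{n\times(n-j)}$. These factors are bounded, so we may assume that they converge.

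Consider the quadratic map in $n^2$ variables
$$G(U_1,U_2)=\big(U_2U_2^\top-\bar L(U_1U_1^\top)-\bar Q,\ U_1^\top U_2\big).$$
At $(U_1^k,U_2^k)$ it takes the value $(P^k,0)$, so the limit is a zero of $G$. By Theorem 2.5, $(U_1^k,U_2^k)$ lies within $O(\|P^k\|^{9^{-n^2}})$ of a zero of $G$. Every zero satisfies $U_1U_1^\top\in\mathcal S(\bar L,\bar Q)$, and $U_1\mapsto U_1U_1^\top$ is Lipschitz on bounded sets. Lemma 2.4 applies. $\square$

The next theorem is our principal result. It shows that $n^2$ is the correct order under very restrictive hypotheses.

**Theorem 5.2.** (a): *For $n\ge6$ there is a uniquely solvable problem on $S^n$ that is not $\alpha$-stable for any*
$$\alpha>2^{-\lfloor(n-2)/4\rfloor^2},$$
*although its transformation $\bar L$ is strictly copositive and is a rank-one perturbation of a monotone transformation. The symmetric part of $\bar L$ has exactly one negative eigenvalue.*

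(b): *For $n\ge12$ there is a solvable problem on $S^n$, with a self-adjoint strictly copositive transformation, that is not $\alpha$-stable for any*
$$\alpha>2^{-\lfloor(n-4)/8\rfloor^2}.$$

*In both cases, stability already fails under perturbations of $Q$ alone.*

*Proof.* For (a), use Proposition 4.1 with $p=\lfloor(n-2)/4\rfloor$. If the pair is $\alpha$-stable, then
$$t\le\|Z_t-\bar Z\|\le c\|Q_t-Q\|^\alpha=O(t^{\alpha2^m})\qquad(t\downarrow0).$$
Hence $\alpha\le2^{-m}$. Part (b) follows in the same way from Proposition 4.2, with $p=\lfloor(n-4)/8\rfloor$. $\square$

Pseudomonotone data cannot behave in this way.

**Theorem 5.3.** *If $\bar L$ is $\bar Q$-pseudomonotone and $\mathcal S(\bar L,\bar Q)$ is nonempty and bounded, then $(\bar L,\bar Q)$ is $4^{-n}$-stable.*

*Proof.* Take sequences as in Lemma 2.4. Their limit $\bar X$ lies in $\mathcal S(\bar L,\bar Q)$.

If $\bar Q=0$, the solution set is a bounded cone, hence $\{0\}$. Then $\|X^k\|=O(\|P^k\|)$ by [9, Corollary 3.3(c)]. We therefore assume $\bar Q\ne0$, and write
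$$\Phi(X)=\bar L(X)+\bar Q,\qquad q(H)=\langle\bar L(H),H\rangle,\qquad\bar Y=\Phi(\bar X).$$

We use the standard first-order consequence of pseudomonotonicity (cf. [6]):

$$q\ge0\text{ on }\Phi(X)^\perp\quad\text{if } X\in S^n_{++},\text{ or if } X\in S^n_+\text{ and }\Phi(X)\ne0. \tag{5.1}$$

For positive definite $X$, apply the definition to $X$ and $X+tH$, with $H\perp\Phi(X)$ and $t>0$ small. The second case follows by continuity from $X+\varepsilon I$.

We claim that $q\ge0$ on $\bar Y^\perp$. By (5.1), only the case $\bar Y=0$ needs proof. In that case $\Phi(0)=\bar Q$ and $\Phi(2\bar X)=-\bar Q$. Suppose that $q(H)<0$. By (5.1) at $X=0$, we have $\langle\bar Q,H\rangle\ne0$. The affine function $\langle\Phi(\cdot),H\rangle$ then takes both signs on $S^n_+$, so it vanishes somewhere in $S^n_{++}$. This contradicts (5.1) and proves the claim.

Drop the index $k$, and put
$$Y=\Phi(X)+P,\qquad H=X-\bar X,\qquad a=\langle\bar Y,X\rangle\ge0,\qquad b=\langle Y,\bar X\rangle\ge0 .$$
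Expanding $\langle Y,H\rangle=-b$ gives $a+b+q(H)=-\langle P,H\rangle$. Let $H_0$ be the projection of $H$ onto $\bar Y^\perp$. Then $\|H-H_0\|=O(a)$, and so $q(H)=q(H_0)+O(a\|H\|)$. Since $H\to0$, for large $k$ we obtain

$$\tfrac12a+b+q(H_0)\le\|P\|, \tag{5.2}$$

where each term on the left is nonnegative.

By the claim, $\mathcal N=\{H'\in\bar Y^\perp:q(H')=0\}$ is a subspace, and (5.2) gives $\operatorname{dist}(H,\mathcal N)=O(\|P\|^{1/2})$. Consequently $\operatorname{Diag}(X,Y)$ lies within $O(\|P\|^{1/2})$ of the affine space
$$\mathcal V=\big\{\operatorname{Diag}(X',Y'):\ X'-\bar X\in\mathcal N,\ Y'=\Phi(X'),\ \langle Y',\bar X\rangle=0\big\},$$
which contains $\operatorname{Diag}(\bar X,\bar Y)$. On $\mathcal V$ we have
$$\langle X',Y'\rangle=\langle X'-\bar X,\bar Y\rangle+q(X'-\bar X)=0 .$$
Thus every point of $\mathcal V\cap S^{2n}_+$ gives a solution. Theorem 1.1 with $\nu=2n$ yields $\operatorname{dist}(X,\mathcal S(\bar L,\bar Q))=O(\|P\|^{4^{-n}})$, and Lemma 2.4 applies. $\square$

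**Example 5.4.** We adapt Sturm's example [14]. For $n\ge2$, let
$$\mathcal A(X)=(X_{11},\ X_{22}-X_{13},\ \dots,\ X_{n-1,n-1}-X_{1n},\ X_{nn}),\qquad \bar L=\mathcal A^\top\mathcal A,\qquad\bar Q=-\mathcal A^\top e_1 .$$
Then $\bar L$ is monotone. Condition (1.2) holds because $\ker\mathcal A\cap S^n_+=\{0\}$. The solutions are the minimizers of $\|\mathcal A(X)-e_1\|$ on $S^n_+$, and the only one is $e_1e_1^\top$.

For $w=(1,t,t^2,t^4,\dots,t^{2^{n-2}})^\top$, the matrix $ww^\top$ solves the problem with $Q=-\bar L(ww^\top)$. Here $\|Q-\bar Q\|=O(t^{2^{n-1}})$, while $\|ww^\top-e_1e_1^\top\|\ge t$. So the pair is not $\alpha$-stable for $\alpha>2^{1-n}$.

We can now answer the question of Section 1. Let $\alpha_n^{\rm cop}$ be the supremum of the $\alpha\in(0,1]$ with the following property. For every solvable pair $(\bar L,\bar Q)$ on $S^n$, with $\bar L$ copositive and (1.1) satisfied, there is $c>0$ such that (1.3) holds for all nearby $(L,Q)$ with $L$ copositive. Define $\alpha_n^{\rm pm}$ likewise, using pseudomonotonicity and (1.2).

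**Corollary 5.5.** *One has*
$$9^{-n^2}\le\alpha_n^{\rm cop}\le2^{-\lfloor(n-2)/4\rfloor^2}\quad(n\ge6),\qquad\qquad 4^{-n}\le\alpha_n^{\rm pm}\le2^{1-n}\quad(n\ge2).$$

*Proof.* The lower bounds follow from Proposition 2.3 and Theorems 5.1 and 5.3. The upper bounds follow from Theorem 5.2(a) and Example 5.4. In those examples only $Q$ varies, so the perturbed data remain in the required class. $\square$

**5.2. Rates for the approximation scheme.** For $D\in S^n_{++}$ and $\sigma>0$, put $\Omega_\sigma=\{X\in S^n_+:\langle D,X\rangle\le\sigma\}$. The asymptotic method of [9] studies the problems

$$\text{find }X^\sigma\in\Omega_\sigma\text{ such that }\langle L(X^\sigma)+Q,X-X^\sigma\rangle\ge0\text{ for all }X\in\Omega_\sigma. \tag{5.3}$$

For $L\in\mathbf G(D)$, it uses the fact that limits of $X^\sigma/\sigma$ lie in the kernel. The next theorem gives the worst-case speed of this convergence.

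**Theorem 5.6.** (a): *Let $L\in\mathbf G(D)$ and $Q\in S^n$. There is $c>0$ such that, for all large $\sigma$, every solution of (5.3) satisfies*
$$\operatorname{dist}\big(X^\sigma/\sigma,\mathcal S(L,0)\big)\le c\,\sigma^{-\alpha},\qquad\alpha=9^{-(n+1)^2}.$$

(b): *Let $n\ge13$ and $D=I$. There are a self-adjoint copositive $\check L$ whose kernel is a single ray, a matrix $\check Q$ orthogonal to this ray, a constant $c>0$, and solutions of (5.3) for these data such that, for all large $\sigma$,*
$$\operatorname{dist}\big(X^\sigma/\sigma,\mathcal S(\check L,0)\big)\ge c\,\sigma^{-\beta},\qquad\beta=2^{-\lfloor(n-5)/8\rfloor^2}.$$

*Proof.* (a): Let $V=X^\sigma/\sigma$. By the optimality conditions for a linear function on $\Omega_\sigma$, there is $\tau\ge0$ such that $(V,\tau)$ solves the complementarity problem over $S^n_+\times\mathbb R_+$ for the affine map
$$(V,\tau)\mapsto\big(L(V)+\tau D+Q/\sigma,\ 1-\langle D,V\rangle\big).$$
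Complementarity gives $\tau=-\langle L(V)+Q/\sigma,V\rangle$, so $(V,\tau)$ stays bounded as $\sigma\to\infty$.

The limiting problem, with $0$ in place of $Q/\sigma$, has the solution $(0,0)$. A solution of it with $\tau>0$ would satisfy both $V\in\mathcal S(L,\tau D)=\{0\}$ and $\langle D,V\rangle=1$. So all its solutions have $\tau=0$ and $V\in\mathcal S(L,0)$. The estimate follows from Lemma 2.1 and Theorem 5.1 in order $n+1$.

(b): Let $p=\lfloor(n-5)/8\rfloor$, so that $\beta=2^{-m}$. Keep $L,Q,Z_t,W_t$ from the proof of Proposition 4.2. Let $\check L$ be the self-adjoint transformation on triples $X=(Z,W,\lambda)$ given by
$$\tfrac12\langle\check L(X),X\rangle=\langle Z,W\rangle+\tfrac12\|W-L(Z)-\lambda Q\|^2 ,$$
and extend it to $S^n$ by Lemma 2.1.

This transformation is copositive and self-adjoint, so its kernel is the set of zeros of its quadratic form in $S^n_+$. By Proposition 4.1(a) and (b), that set is the ray generated by $(Z_0,W_0,1)$. Define $\check Q$ by $\langle\check Q,X\rangle=-v(X)$. The entry $v$ vanishes on the kernel.

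Let $X^\sigma$ minimize
$$h(X)=\tfrac12\langle\check L(X),X\rangle-v(X)$$
over $\Omega_\sigma$. It then solves (5.3). Choose $c_0>0$ such that $c_0\sigma(Z_t,W_t,1)\in\Omega_\sigma$ for all small $t$. Taking $t=\sigma^{-\beta}$ and using copositivity, we get
$$-v(X^\sigma)\le h(X^\sigma)\le\tfrac12c_0^2\sigma^2\|Q_t-Q\|^2-c_0\sigma t=O(1)-c_0\sigma^{1-\beta}.$$
Since $\beta<1$, it follows that $v(X^\sigma)/\sigma\ge\tfrac12c_0\sigma^{-\beta}$ for large $\sigma$. The distance from $X^\sigma/\sigma$ to the kernel is at least $v(X^\sigma)/\sigma$. $\square$

**Remark 5.7.** Corollary 5.5 places $n^{-2}\log_2(1/\alpha_n^{\rm cop})$ asymptotically between $1/16$ and $\log_29$. We have not determined whether it converges. Also, uniqueness in Theorem 5.2(a) concerns the matrix $\bar Q$ only. We do not know whether exponents $2^{-\Omega(n^2)}$ occur for transformations that give a unique solution for every $Q$.
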